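# Exact Worst-Case Error Bounds of Adaptive Dynamic Programming Algorithms for Undiscounted Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the worst-case effect of uniform relative critic and actor errors on adaptive dynamic programming for undiscounted discrete-time nonlinear systems. As in the work of Liu, Li, and Wang, the optimal cost from the next state is at most $\lambda$ times the utility, and the initial value function is at most a multiple of the optimal one. For every schedule of evaluation depths, a two-dimensional recursion bounds the value functions, the closed-loop decay rates, and the costs of the policies. No monotonicity of the iterates is assumed. The upper bounds are attained by Lipschitz systems with quadratic utility, whose dimension grows with the number of iterations. Exact error thresholds for this class of systems follow for value iteration, policy iteration, and optimistic policy iteration. The known tolerance of order $1/\lambda$ for bounded value functions is particular to one-step evaluation. With two or more steps, the tolerance has order $1/\lambda^2$ and the initial error must be restricted. If the actor is exact and the initial value function dominates its Bellman update, sufficiently long rollouts remove the threshold on the critic error.**

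***Index Terms*— Adaptive dynamic programming (ADP), approximation errors, nonlinear systems, optimal control, optimistic policy iteration, stability, worst-case analysis.**

## I. Introduction

Adaptive dynamic programming (ADP) approaches the Hamilton–Jacobi–Bellman equation by alternately training an actor, which represents a control policy, and a critic, which represents a value function. Its algorithms differ in the number $K$ of evaluation steps between two policy updates. Value iteration has $K=1$, policy iteration has $K=\infty$, and optimistic policy iteration [2] lies between them. Both training stages commit errors, and the designer needs to know how large these may be.

For discounted problems with additive errors, the worst case is known. Bertsekas and Tsitsiklis [3] bounded the loss of approximate policy iteration and attained the bound on a chain of states. Scherrer *et al.* [4] analyzed approximate optimistic policy iteration. Scherrer and Lesner [5], [6] extended the chain example to the other values of $K$. These bounds become infinite as the discount factor tends to one.

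For undiscounted problems, Rantzer [7] and Lincoln and Rantzer [8] replaced contraction by the inequality $V^*(f(x,u))\le\lambda U(x,u)$. Liu and Wei [9] applied it to value iteration with relative errors. Liu, Li, and Wang [1, Th. 2] showed that approximate value iteration approaches an explicit neighborhood of $V^*$ if the combined error factor is below $1+1/\lambda$. They obtained the same upper bound for $K\ge2$ under a further inequality between consecutive iterates [1, Ths. 4 and 6]. These theorems concern the value functions and do not address the stability of the approximate policies.

Heydari [10], [11] gave sufficient conditions for boundedness and stability of approximate value iteration. Postoyan *et al.* [12] proved practical stability under detectability assumptions. Guo *et al.* [13] and Wei *et al.* [14] gave sufficient conditions for policy iteration and generalized policy iteration with errors. Bertsekas [15] treated exact optimistic policy iteration from a monotone initialization, and Granzotto *et al.* [16] studied stopping rules for exact value iteration. Köhler *et al.* [17] and Hansson and Wahlberg [18] bounded the performance of a lookahead policy built from one given approximate value function. For the linear quadratic regulator with quadratic critics, Rodríguez *et al.* [19] recently obtained local upper and lower bounds of matching order for inexact policy iteration. To our knowledge, the exact worst case for undiscounted nonlinear systems and general $K$ has not been determined.

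In this paper, we determine it under the standing assumption of [1], for uniform relative errors and initial value functions bounded by a multiple of $V^*$. Theorem 1 extends [1, Th. 2] to every evaluation schedule, using only the accuracy of the two training stages. It also adds stability and cost guarantees for the policies. Theorem 2 shows that its upper bounds are attained at each of the first $N$ iterations by a system of dimension $N+1$.

Table I lists the resulting thresholds. They apply to guarantees that hold for all systems with a given $\lambda$, and a particular system may tolerate more. They show that the further inequality used in [1] for $K\ge2$ does not follow from the accuracy of the critic and actor.

**TABLE I. Thresholds on the relative critic error when the actor is exact**

| Depth | Guarantee | Threshold | Source |
|---|---|---|---|
| $K=1$ | Bounded value functions | $1/\lambda$ | Sufficiency in [1] |
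| $K=1$ | Eventually stabilizing policies | $\dfrac1{\lambda(2\lambda+1)}$ | Theorem 3 |
| $2\le K<\infty$ | Bounded value functions | $\sim\dfrac{K}{8(K-1)\lambda^2}$ | Theorem 5 |
| $K=\infty$, or all schedules at once | Stabilizing policies | $\dfrac{(\sqrt{1+1/\lambda}-1)^2}{2}\sim\dfrac1{8\lambda^2}$ | Theorem 4 |

The equivalences are for $\lambda\to\infty$. The last two rows require the initial conditions stated in the theorems.

Section II states the problem, and Section III proves the general bounds and their attainment. Sections IV–VI derive the thresholds for the three algorithms. Section VII treats an implementation with rollouts, Section VIII gives numerical values, and Section IX concludes.

Inequalities between functions hold on the whole state space. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm.

## II. Problem Formulation

Consider the system

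$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$

where $f$ is locally Lipschitz and $f(0,0)=0$. The cost is

$$\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u)=x^TQx+u^TRu, \tag{2}$$

with $Q$ and $R$ positive definite. Let $V^\pi$ be the cost of a feedback policy $\pi$, and let $V^*$ be the infimum of (2) over control sequences. The mappings

$$(\mathcal T_\pi V)(x)=U(x,\pi(x))+V(f(x,\pi(x))),\qquad (\mathcal TV)(x)=\inf_u\{U(x,u)+V(f(x,u))\} \tag{3}$$

are monotone, and $V^*=\mathcal TV^*$. We put $\mathcal T_\pi^\infty V=V^\pi$ and $\|V\|_*=\sup_{x\ne0}V(x)/V^*(x)$.

*Assumption 1 ([1], [8]):* There is $0<\lambda<\infty$ such that $V^*(f(x,u))\le\lambda U(x,u)$ for all $x,u$.

Taking $u=0$ shows that $V^*(x)\le(1+\lambda)x^TQx$. Define

$$\theta=\frac{\lambda}{1+\lambda},\qquad S_r(y)=r(1+y),\qquad \Gamma(r)=\frac{r}{\lambda(1-r)}. \tag{4}$$

Then $S_\theta(\lambda)=\lambda$ and $\Gamma(\theta)=1$. The $j$th iterate of $S_r$ is denoted by $S_r^j$. For $y\ge0$, its limit $S_r^\infty(y)$ equals $r/(1-r)$ if $0<r<1$ and is infinite if $r\ge1$.

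*Definition 1:* Let $K_i\in\{1,2,\ldots,\infty\}$, $0<a_i\le1\le b_i$, and $\sigma_i\ge1$. A *run* is a sequence $\hat V_0,\pi_1,\hat V_1,\pi_2,\ldots$ such that

$$\mathcal T_{\pi_i}\hat V_{i-1}\le\sigma_i\mathcal T\hat V_{i-1}, \tag{5}$$

$$a_i\mathcal T_{\pi_i}^{K_i}\hat V_{i-1}\le\hat V_i\le b_i\mathcal T_{\pi_i}^{K_i}\hat V_{i-1}. \tag{6}$$

These are the actor and critic error conditions of [1], where $a,b,\sigma$ are called $\underline\delta,\overline\delta,\overline\sigma$. No lower actor constant is needed, since $\mathcal T_\pi V\ge\mathcal TV$.

*Assumption 2:* For some $0\le\alpha\le1\le\beta<\infty$ and $0\le\tau\le1$,

$$\alpha V^*\le\hat V_0\le\beta V^*,\qquad \tau\mathcal T\hat V_0\le\hat V_0.$$

The choice $\tau=0$ gives the initial condition of [1, Th. 2], and $\alpha=\tau=1$ gives that of [1, Ths. 4 and 6].

For $K_i=1$, constant error factors, and $\sigma b<1+1/\lambda$, the conclusion of [1, Th. 2] is

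$$\frac{a}{1+\lambda-a\lambda}V^*\le\liminf_{i\to\infty}\hat V_i\le\limsup_{i\to\infty}\hat V_i\le\frac{\sigma b}{1+\lambda-\sigma b\lambda}V^*. \tag{7}$$

For $K\ge2$, the theorems of [1] take $\hat V_i\le\sigma b\,\mathcal T\hat V_{i-1}$ as a hypothesis. It is motivated in [1, eqs. (49) and (66)] by the inequality $\mathcal T_{\pi_i}^K\hat V_{i-1}\le\mathcal T_{\pi_i}\hat V_{i-1}$. That inequality holds for exact iterations with $\tau=1$, but approximation errors can destroy it. We use only (5) and (6).

## III. Error Propagation for Arbitrary Evaluation Depths

Section III-A studies the evaluation of one policy. Section III-B derives the error bounds, and Section III-C shows that they are attained.

### A. Policy Evaluation

Assumption 1 is in force throughout. The first lemma is the one-step estimate of [7].

*Lemma 1:* If $y\ge\lambda$ and $\lambda V\le yV^*$, then $\lambda\mathcal TV\le S_\theta(y)V^*$. If $0\le\ell\le1$ and $V\ge\ell V^*$, then $\mathcal TV\ge[1-\theta(1-\ell)]V^*$.

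*Proof:* Let $H=U+V^*\circ f$. Then $V^*\circ f\le\theta H$ and $\inf_uH=V^*$. Hence $U+cV^*\circ f=H+(c-1)V^*\circ f$ is at most $[1+\theta(c-1)]H$ for $c\ge1$, and at least this quantity for $c\le1$. Take $c=y/\lambda$ or $c=\ell$ and minimize over $u$. ∎

The next lemma propagates the ratio between two functions. Related estimates for consecutive finite-horizon values appear in Grüne and Rantzer [20].

*Lemma 2:* Let $0\le q\le g$ with $g>0$, and let $V,W\ge0$ satisfy

$$\lambda W\le gV^*,\qquad qW\le gV. \tag{8}$$

Then $(1+q)\mathcal T_\pi W\le(1+g)\mathcal T_\pi V$ for every policy $\pi$.

*Proof:* Fix $x$, and write $x'=f(x,\pi(x))$ and $U=U(x,\pi(x))$. Assumption 1 gives $W(x')\le gU$. Since $V(x')\ge(q/g)W(x')$,

$$(1+g)(U+V(x'))-(1+q)(U+W(x'))\ge(g-q)\Big(U-\frac{W(x')}g\Big)\ge0.\qquad∎$$

*Lemma 3:* Suppose that the hypotheses of Lemma 2 hold with $W=\mathcal T_\pi V$. Put $\rho=g/(1+q)$, $y_j=S_\rho^j(q)$, and $W_j=\mathcal T_\pi^jV$. Then $\{y_j\}$ is nondecreasing, and

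$$\lambda W_j\le y_jV^*,\qquad y_{j-1}W_j\le y_jW_{j-1},\qquad 1\le j<\infty. \tag{9}$$

Moreover, $W_1(f(x,\pi(x)))\le\rho W_1(x)$ for all $x$. If $\rho<1$, then $V^\pi\le\Gamma(\rho)V^*$, so (9) also holds for $j=\infty$ with the convention $\infty-1=\infty$.

*Proof:* The sequence is nondecreasing because $y_0=q\le g=y_1$. For $j=1$, (9) is (8). If (9) holds for $j$, Lemma 2 gives $(1+y_{j-1})W_{j+1}\le(1+y_j)W_j$. Multiplication by $\rho$ gives $y_jW_{j+1}\le y_{j+1}W_j$, and hence $\lambda W_{j+1}\le y_{j+1}V^*$.

Adding $W_1(x')\le gU$ and $qW_1(x')\le gV(x')$ gives $(1+q)W_1(x')\le gW_1(x)$. Finally, $V\ge0$ implies $V^\pi\le\liminf_jW_j$, and $y_j\to\rho/(1-\rho)$ when $\rho<1$. ∎

### B. Error Bounds

As in the discounted analysis of [4], we follow both the distance from $V^*$ and a Bellman residual. Here the residual is measured by a ratio. Starting from

$$g_1=\sigma_1\theta(1+\lambda\beta),\qquad q_1=\max\{\lambda\alpha,\ \tau\theta(1+\lambda\beta)\}, \tag{10}$$

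define

$$\rho_i=\frac{g_i}{1+q_i},\qquad p_i=S_{\rho_i}^{K_i}(q_i),\qquad g_{i+1}=\sigma_{i+1}\theta(1+b_ip_i),\qquad q_{i+1}=\frac{a_i\theta p_i}{\rho_i}. \tag{11}$$

The recursion stops if $p_i=\infty$, which happens only when $K_i=\infty$ and $\rho_i\ge1$. As long as it is defined,

$$0\le q_i\le g_i\le p_i,\qquad g_i\ge\lambda,\qquad \rho_i\ge\theta,\qquad y\le S_{\rho_i}(y)\ \text{ for }0\le y\le p_i. \tag{12}$$

To see this, note that $q_1\le g_1$ and $g_1\ge\lambda$. If these two inequalities hold at $i$, then $\rho_i\ge g_i/(1+g_i)\ge\theta$, and $S_{\rho_i}^j(q_i)$ is nondecreasing in $j$. This gives the rest of (12). It then follows that $q_{i+1}\le\theta(1+p_i)\le g_{i+1}$ and $g_{i+1}\ge\lambda$.

For the lower bound, let $\ell_0=\alpha$ and $\ell_i=a_i[1-\theta^{K_i}(1-\ell_{i-1})]$, with $\theta^\infty=0$.

***Theorem 1:*** Let Assumptions 1 and 2 hold, and consider any run and any $i$ for which $\rho_i$ is defined. Every trajectory of (1) under $\pi_i$ satisfies

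$$x_k^TQx_k\le(g_i/\theta)\,\rho_i^k\,x_0^TQx_0. \tag{13}$$

If $p_i<\infty$, then

$$\ell_iV^*\le\hat V_i\le(b_ip_i/\lambda)V^*. \tag{14}$$

If $\rho_i<1$, then $\pi_i$ is globally exponentially stabilizing and

$$V^{\pi_i}\le\Gamma(\rho_i)V^*. \tag{15}$$

*Proof:* First, we show by induction that

$$\lambda\mathcal T_{\pi_i}\hat V_{i-1}\le g_iV^*,\qquad q_i\mathcal T_{\pi_i}\hat V_{i-1}\le g_i\hat V_{i-1}. \tag{16}$$

For $i=1$, the first inequality follows from (5) and Lemma 1. The second follows from

$$\lambda\alpha\,\mathcal T_{\pi_1}\hat V_0\le\alpha g_1V^*\le g_1\hat V_0,\qquad \tau\theta(1+\lambda\beta)\mathcal T_{\pi_1}\hat V_0\le\tau g_1\mathcal T\hat V_0\le g_1\hat V_0.$$

Suppose that (16) holds at $i$ and that $p_i<\infty$. Apply Lemma 3 to $\pi_i$ and $\hat V_{i-1}$, and write $K=K_i$, so that $y_K=p_i$. By (6) and (9),

$$\lambda\hat V_i\le b_ip_iV^*,\qquad y_{K-1}\hat V_i\le b_ip_iW_{K-1}. \tag{17}$$

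The first inequality, Lemma 1, and (5) give $\lambda\mathcal T_{\pi_{i+1}}\hat V_i\le g_{i+1}V^*$. Moreover, (17) has the form (8), so Lemma 2 yields

$$(1+y_{K-1})\mathcal T_{\pi_i}\hat V_i\le(1+b_ip_i)W_K\le\frac{1+b_ip_i}{a_i}\hat V_i.$$

Here $1+y_{K-1}=p_i/\rho_i$, and (5) gives $\mathcal T_{\pi_{i+1}}\hat V_i\le\sigma_{i+1}\mathcal T_{\pi_i}\hat V_i$. Multiplying by $a_i\theta\sigma_{i+1}$, we obtain $q_{i+1}\mathcal T_{\pi_{i+1}}\hat V_i\le g_{i+1}\hat V_i$. This proves (16), and (17) contains the upper bound in (14).

Next, (16) and Lemma 3 give (15) and

$$x_k^TQx_k\le W_1(x_k)\le\rho_i^kW_1(x_0)\le\rho_i^k(g_i/\lambda)V^*(x_0).$$

Since $V^*(x_0)\le(1+\lambda)x_0^TQx_0$, this proves (13).

Finally, suppose that $\hat V_{i-1}\ge\ell_{i-1}V^*$. For finite $K_i$, we have $\hat V_i\ge a_i\mathcal T^{K_i}\hat V_{i-1}\ge\ell_iV^*$ by Lemma 1. For $K_i=\infty$, we have $\hat V_i\ge a_iV^{\pi_i}\ge a_iV^*$. ∎

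### C. Attainment of the Error Bounds

The construction below borrows the chain with "move" and "stay" actions from [3, Example 6.4], [5], and [6]. In our chain, the discount factor is replaced by a contraction of the state that depends on the action. We also realize the chain by a Lipschitz system with unconstrained inputs and quadratic utility.

***Theorem 2:*** Fix $\lambda,\alpha,\beta,\tau$ and sequences $K_i,a_i,b_i,\sigma_i$, and suppose that $\rho_N$ is defined. There are a globally Lipschitz system with $n=N+1$ and $m=N$, a quadratic utility, and a run of continuous value functions and policies that satisfy Assumptions 1 and 2 and have the following property. For each $1\le i\le N$, there is a unit vector $e_i$ such that:

1. the trajectory from $e_i$ under $\pi_i$ satisfies $\|x_k\|^2=\rho_i^k$;
2. $V^{\pi_i}(e_i)=\Gamma(\rho_i)V^*(e_i)$ if $\rho_i<1$, and $V^{\pi_i}(e_i)=\infty$ otherwise;
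3. $\hat V_i(e_i)=(b_ip_i/\lambda)V^*(e_i)$ if $p_i<\infty$.

If $\tau=0$ or $\alpha=1$, another run on the same system attains the lower bound in (14).

*Proof:* *Step 1: The system.* Index the state coordinates $x^{(s)}$ by $s=0,\ldots,N$ and the input coordinates $u^{(s)}$ by $s=1,\ldots,N$. Let $e_s$ be the coordinate vectors. Define

$$\mu_s(x)=\frac{|x^{(s)}|\,\|x\|^2}{\|x\|_1},\qquad \xi(w)=\sqrt{\|w\|_1}\,\frac{w}{\|w\|}\quad(w\in\mathbb R_+^{N+1}),$$

with $\mu(0)=\xi(0)=0$. Then $\sum_s\mu_s(x)=\|x\|^2$ and $\mu(\xi(w))=w$. For $1\le s\le N$, put $\nu_s=(u^{(s)})^2$ and

$$d_s=\theta\max\Big\{\mu_s(x)-\frac{\nu_s}{\rho_s-\theta},\,0\Big\}\ \text{ if }\rho_s>\theta,\qquad d_s=\theta\mu_s(x)\ \text{ if }\rho_s=\theta.$$

With $\nu_0=d_0=d_{N+1}=0$, let

$$w_s=\theta\mu_s(x)+\nu_s-d_s+d_{s+1},\qquad f(x,u)=\xi(w),\qquad U(x,u)=\frac{\theta\|x\|^2+\|u\|^2}{\lambda}. \tag{18}$$

We have $w\ge0$ and $\|f(x,u)\|^2=\sum_sw_s=\lambda U(x,u)$. In particular, $w\ne0$ unless $(x,u)=0$. Thus $f$ is locally Lipschitz away from the origin. It is also positively homogeneous of degree one, so it is globally Lipschitz.

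The cost of a trajectory is $\lambda^{-1}\sum_{k\ge1}\|x_k\|^2$, and $\|x_{k+1}\|^2\ge\theta\|x_k\|^2$ with equality for $u_k=0$. Hence $V^*(x)=\|x\|^2$, and Assumption 1 holds with equality.

*Step 2: Reduction to a chain.* For a coefficient vector $v\ge0$, let $V_v=\lambda^{-1}\sum_sv(s)\mu_s$. Then

$$\lambda[U+V_v\circ f]=\mu_0S_\theta(v(0))+\sum_{s=1}^N\Big[d_s(1+v(s-1))+(\theta\mu_s+\nu_s-d_s)(1+v(s))\Big].$$

The $s$th bracket depends on $u$ only through $\nu_s$. It is affine on $[0,(\rho_s-\theta)\mu_s]$ and increasing afterward. It is therefore minimized by one of two choices:

- *move*: $u^{(s)}=0$, which gives $\mu_sS_\theta(v(s-1))$;
- *stay*, available if $\rho_s>\theta$: $u^{(s)}=\sqrt{(\rho_s-\theta)\mu_s(x)}$, which gives $\mu_sS_{\rho_s}(v(s))$.

Making one choice for each $s$ defines a continuous policy $\pi$. The function $\mathcal T_\pi V_v$ again has the form $V_{v'}$, with the coefficients just listed and $v'(0)=S_\theta(v(0))$.

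For $1\le s<N$, consider the property

$$v(s)\le p_s,\qquad \theta v(s)\le\rho_sv(s+1). \tag{19}$$

It implies that move is a minimizing choice at $s+1$. Indeed, since $\rho_s\ge\theta$,

$$\frac{\theta(1+v(s))}{1+v(s+1)}\le\frac{\theta(1+v(s))}{1+\theta v(s)/\rho_s}\le\frac{\theta(1+p_s)}{1+\theta p_s/\rho_s}\le\frac{g_{s+1}}{1+q_{s+1}}=\rho_{s+1}. \tag{20}$$

*Step 3: Initialization.* We construct $\hat V_i=V_{v_i}$ so that, for $1\le i\le N$,

$$\sigma_iS_\theta(v_{i-1}(i-1))=g_i,\qquad v_{i-1}(i)=q_i,\qquad v_{i-1}\text{ satisfies (19) for }i\le s<N. \tag{21}$$

Let $v_0(0)=\lambda\beta$, $v_0(1)=q_1$, and $v_0(s+1)=S_\theta(v_0(s))$ for $s\ge1$. All entries lie in $[\lambda\alpha,\lambda\beta]$. The policy $u=0$ shows that $\tau\mathcal T\hat V_0\le\hat V_0$, so Assumption 2 holds.

By (12), $v_0(1)\le p_1$ and $S_\theta(p_s)\le g_{s+1}\le p_{s+1}$. Hence $v_0(s)\le p_s$ for all $s\ge1$. The last part of (12) then gives $\theta v_0(s)\le\theta S_{\rho_s}(v_0(s))=\rho_sv_0(s+1)$. This proves (21) for $i=1$.

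*Step 4: Induction.* Assume (21), and suppose first that $\rho_i>\theta$. Let $\pi_i$ stay at $i$, move at every $s>i$, and make a minimizing choice at every $s<i$. At $i$, stay gives the coefficient $g_i$ and move gives $g_i/\sigma_i$. Together with (20), this proves (5).

Under $\pi_i$, the trajectory from $e_i$ is $x_k=\rho_i^{k/2}e_i$, which proves assertions 1 and 2. If $p_i=\infty$, then $i=N$ and the construction is finished.

Otherwise, let $z_j$ be the coefficient vector of $\mathcal T_{\pi_i}^j\hat V_{i-1}$. Then

$$z_j(i)=S_{\rho_i}^j(q_i),\qquad z_{j+1}(s+1)=S_\theta(z_j(s))\quad(i\le s<N).$$

Suppose that $j<K_i$ and that $z_j$ satisfies (19) for $i\le s<N$. We have $z_{j+1}(s)\le S_{\rho_s}(z_j(s))$, with equality for $s=i$ and by (20) for $s>i$. Therefore

$$\theta z_{j+1}(s)\le\rho_sS_\theta(z_j(s))=\rho_sz_{j+1}(s+1).$$

Also, $z_{j+1}(i)\le p_i$, and $z_{j+1}(s)\le S_\theta(p_{s-1})\le p_s$ for $s>i$. By induction on $j$, the vector $z=z_{K_i}$ satisfies (19) for $i\le s<N$. For $K_i=\infty$ we pass to the limit, noting that $\mathcal T_{\pi_i}^j\hat V_{i-1}\to V^{\pi_i}$ by (13).

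We have $z(i)=p_i$ and, if $i<N$, $z(i+1)=\theta p_i/\rho_i$. Set

$$v_i(s)=z(s)\ \ (s<i),\qquad v_i(i)=b_iz(i),\qquad v_i(s)=a_iz(s)\ \ (s>i).$$

Then (6) and assertion 3 hold. Multiplying both entries in (19) by $a_i\le1$ preserves that property, so (21) holds at $i+1$ when $i<N$.

It remains to treat $\rho_i=\theta$. In this case (12) forces $q_i=g_i=\lambda$. Reading (10) and (11) backward gives $\beta=1$, $q_1=\lambda$, and $\rho_j=\theta$, $a_j=b_j=1$ for all $j<i$. Hence $v_{i-1}\equiv\lambda$. We let $\pi_i$ move everywhere. Then $z_j\equiv\lambda$ and $\|x_k\|^2=\theta^k$, so the same choice of $v_i$ gives all the conclusions.

For the lower bound, take $\hat V_0=\alpha V^*$ and $\pi_i=0$, with equality on the left of (6). Then $\hat V_i=\ell_iV^*$. ∎

From now on, the error factors $a,b,\sigma$ are constant. The next lemma shows that the worst case can recur indefinitely.

*Lemma 4:* Let $K_i=K$ and $\alpha=\beta=1$, and suppose that $p_N<\infty$. The run in Theorem 2, which starts from $V^*$, can be continued to a periodic run.

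*Proof:* After iteration $N$, make no errors and resolve ties in favor of move. The coefficient at $s=0$ always equals $\lambda$. Suppose that, from some iteration onward, all coefficients below $s$ equal $\lambda$ and no coordinate below $s$ stays. Then move at $s$ gives the coefficient $\lambda$. Once it is chosen, it is chosen forever, since $S_{\rho_s}(\lambda)\ge\lambda$.

If stay were always chosen, the coefficient at $s$ would tend to $S_{\rho_s}^\infty(0)>\lambda$. This is incompatible with the requirement $S_{\rho_s}(v(s))<\lambda$ for choosing stay. All costs remain finite when $K=\infty$, because then every $\rho_s<1$. By induction on $s$, the run returns to $V^*$ in finitely many iterations and can be repeated. ∎

We call an upper bound on a limit superior *best possible* if every smaller number is exceeded by that limit superior for some system satisfying Assumption 1 and some run from $\hat V_0=V^*$. This initial function satisfies Assumption 2 for all $\alpha,\beta,\tau$.

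## IV. Approximate Value Iteration

For $K_i=1$, we have $p_i=g_i$, and (11) separates into

$$g_{i+1}=\sigma\theta(1+bg_i),\qquad q_{i+1}=a\theta(1+q_i). \tag{22}$$

Taking limits in (14) recovers (7). By Lemma 4, the upper bound in (7) is best possible, and no finite bound exists when $\sigma b\ge1+1/\lambda$. The policies need more accuracy than the value functions.

***Theorem 3:*** Let Assumptions 1 and 2 hold, and let $K_i=1$. If

$$\sigma\theta(1+b-a\theta)<1, \tag{23}$$

then $\pi_i$ is globally exponentially stabilizing for all sufficiently large $i$, and

$$\limsup_{i\to\infty}\|V^{\pi_i}\|_*\le\frac{\sigma(1-\theta)(1-a\theta)}{1-\sigma\theta(1+b-a\theta)}. \tag{24}$$

This bound is best possible. If the left side of (23) exceeds one, some system satisfying Assumption 1 has a run from $V^*$ with infinitely many destabilizing policies.

*Proof:* By (22), $1+q_i\to1/(1-a\theta)$. If $\sigma b\theta<1$, then

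$$\rho_i\to\rho_\infty=\frac{\sigma\theta(1-a\theta)}{1-\sigma b\theta},$$

and otherwise $\rho_i\to\infty$. The limit is below one exactly when (23) holds, and the right side of (24) is then $\Gamma(\rho_\infty)$. The limit exceeds one when the left side of (23) exceeds one. Theorem 1 gives the guarantees, and Theorem 2 with Lemma 4 gives the converse statements. ∎

## V. Approximate Policy Iteration

In this section and the next, assume that $\Delta=\sigma b-a>0$, which excludes only the case without errors. Put

$$h(r)=\theta\Delta r-(r-\sigma\theta)(1-r).$$

Policy iteration turns out to be the worst of all evaluation schedules.

***Theorem 4:*** Let Assumptions 1 and 2 hold.

1. Suppose that
$$\sqrt\sigma+\sqrt{\sigma b-a}\le\sqrt{1+1/\lambda}. \tag{25}$$
Then $h$ has zeros $\sigma\theta<r_-\le r_+<1$. If $\rho_1<r_+$, then for every schedule $\{K_i\}$ all policies are globally exponentially stabilizing, and
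$$\limsup_{i\to\infty}\|V^{\pi_i}\|_*\le\Gamma(r_-),\qquad \limsup_{i\to\infty}\|\hat V_i\|_*\le b\,\Gamma(r_-). \tag{26}$$
Both bounds are best possible for $K_i=\infty$.
2. Suppose that (25) fails, or that it holds and $\rho_1>r_+$. Then some system and run with $K_i=\infty$ satisfy Assumptions 1 and 2 and produce a nonstabilizing policy of infinite cost. If (25) fails, this run can start from $V^*$.

*Proof:* A zero of $h$ in $[0,1]$ must lie in $(\sigma\theta,1)$ and satisfy $\theta\Delta=1+\sigma\theta-r-\sigma\theta/r$. The right side vanishes at both endpoints of this interval, and its maximum is $(1-\sqrt{\sigma\theta})^2$. Hence such zeros exist exactly when (25) holds.

Suppose that $\rho_i<1$. By (11),

$$\rho_{i+1}=\frac{\sigma\theta(1+bp_i)}{1+a\theta p_i/\rho_i}.$$

This expression is nondecreasing in $p_i$, because $b\ge a\theta/\rho_i$. Since $p_i\le\rho_i/(1-\rho_i)$, we obtain

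$$\rho_{i+1}\le\psi(\rho_i),\qquad \psi(r)=\frac{\sigma\theta[1+(b-1)r]}{1+a\theta-r}=r+\frac{h(r)}{1+a\theta-r}, \tag{27}$$

with equality for $K_i=\infty$.

The map $\psi$ is increasing on $[0,1]$. Under (25), its orbits from $[0,r_+)$ converge monotonically to $r_-$. Thus $\rho_i\le\max\{\rho_1,r_-\}<1$ and $\limsup\rho_i\le r_-$. Theorem 1 gives stability and (26). For $K_i=\infty$ and $\alpha=\beta=1$, we have $\rho_1=\sigma\theta$ and $\rho_i\uparrow r_-$. Lemma 4 shows that (26) is best possible.

In the cases of part 2, either $\rho_1\ge1$, or $\psi(r)-r$ has a positive minimum on $[\rho_1,1]$. With $K_i=\infty$, it follows that $\rho_N\ge1$ for some $N$, and Theorem 2 applies. ∎

*Remark 1:* Let $\sigma=1$. Since $r_-r_+=\theta$, we have $\Gamma(r_-)\le\Gamma(\sqrt\theta)=1+\sqrt{1+1/\lambda}$ whenever (25) holds. The guarantee therefore ends abruptly. For large $\lambda$, the worst asymptotic cost at the threshold is about twice the optimum, while any larger error permits a nonstabilizing policy.

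## VI. Approximate Optimistic Policy Iteration

Let $K_i=K$ with $2\le K<\infty$. The lower bound in Theorem 1 gives

$$\liminf_{i\to\infty}\hat V_i\ge\frac{a(1-\theta^K)}{1-a\theta^K}V^*,$$

which is strictly better than the lower bound of [1, Th. 6] when $a<1$. For the upper bound, define

$$F(r)=\theta\Delta\sum_{j=1}^Kr^j-(r-\sigma\theta)(1-a\theta r^{K-1}),\qquad P(r)=\frac{\sum_{j=1}^Kr^j}{1-a\theta r^{K-1}}.$$

On $[\sigma\theta,\infty)$, the function $r^{K-1}(r-\sigma\theta)$ is convex, so $F$ is strictly convex. Also, $F(\sigma\theta)>0$ and $F(r)\to\infty$. Hence $F$ has either no zero in $(\sigma\theta,\infty)$ or two zeros $s_-\le s_+$, counted with multiplicity. On $[s_-,s_+]$ we have $F\le0$, so the denominator of $P$ is positive there.

***Theorem 5:*** Let Assumptions 1 and 2 hold, with $K_i=K$, $2\le K<\infty$, and $\Delta>0$.

1. If $F$ has no zero in $(\sigma\theta,\infty)$, then no finite bound on $\limsup_i\|\hat V_i\|_*$ holds for all systems satisfying Assumption 1, even for runs from $V^*$.
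2. If the zeros exist, $\tau\ge a$, and $\lambda\beta<bP(s_+)$, then
$$\limsup_{i\to\infty}\|\hat V_i\|_*\le bP(s_-)/\lambda. \tag{28}$$
If also $s_-<1$, the policies are eventually globally exponentially stabilizing, and $\limsup_i\|V^{\pi_i}\|_*\le\Gamma(s_-)$. Both bounds are best possible.
3. For all sufficiently large $\beta$, we have $p_i\to\infty$. Thus, however small $\Delta$ is, a bound uniform over systems and iterations requires a restriction on $\beta$.

*Proof:* First, we write (11) as a monotone iteration. On $\mathcal D=[\lambda,\infty)\times[0,1]$, let $(y,t)\preceq(y',t')$ mean $y\le y'$ and $t\ge t'$. Put $\phi=(1+ty)/(1+y)$ and

$$M_1(y,t)=\Big(\frac y\phi,\ \phi\Big),\qquad M_2(y,t)=\Big(\sigma\theta(1+by),\ \frac{a(1+ty)}{\sigma(1+by)}\Big).$$

Both maps are continuous, send $\mathcal D$ into itself, and preserve $\preceq$, since $t\le1\le b$. In the notation of Lemma 3, $M_1$ sends $(y_j,y_{j-1}/y_j)$ to $(y_{j+1},y_j/y_{j+1})$. Hence $\zeta_i=(g_i,q_i/g_i)$ satisfies $\zeta_{i+1}=M(\zeta_i)$, where $M=M_2\circ M_1^{K-1}$. The rate $\rho=1/(t+1/y)$ associated with a point is nondecreasing for $\preceq$.

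Next, we identify the fixed points. For $a\theta r^{K-1}<1$, put

$$q(r)=\frac{a\theta P(r)}r,\qquad g(r)=r+a\theta P(r),\qquad \zeta(r)=\Big(g(r),\frac{q(r)}{g(r)}\Big).$$

At a fixed point with rate $r$, (11) gives $q=a\theta p/r$ and $p=\sum_{j=1}^Kr^j+r^Kq$. Hence $a\theta r^{K-1}<1$ and $p=P(r)$. It also gives $r(1+q)=\sigma\theta(1+bp)$, that is, $r-\sigma\theta=\theta\Delta p$. Every fixed point is therefore $\zeta(r)$ for a zero $r>\sigma\theta$ of $F$.

The orbit of the least element $(\lambda,1)$ is nondecreasing and lies below every other orbit. If its first coordinate is bounded, it converges to a fixed point. In part 1 there is no fixed point, so $p_i\ge g_i\to\infty$, and Lemma 4 proves the claim.

For part 2, choose $r\in[s_-,s_+)$ with $\lambda\beta\le bP(r)$, or take $r=s_-$ if the zeros coincide. Let $y_j=S_r^j(q(r))$. Then $y_1=g(r)$, $y_K=P(r)$, and $y_0=a\theta(1+y_{K-1})$. The inequality $F(r)\le0$ reads

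$$\sigma\theta(1+bP(r))\le g(r). \tag{29}$$

It follows that $y_1-y_0\ge a\theta(y_K-y_{K-1})=a\theta r^{K-1}(y_1-y_0)$, so $y_0\le y_1$. Thus $\{y_j\}$ is nondecreasing, and (29) gives $y_1\ge\theta(1+y_1)$, that is, $y_1\ge\lambda$. Hence $\zeta(r)\in\mathcal D$.

One step of (11) leaves $q(r)$ unchanged and, by (29), does not increase $g(r)$. Therefore $M(\zeta(r))\preceq\zeta(r)$. Furthermore,

$$g_1\le g(r),\qquad \frac{q_1}{g_1}\ge\frac\tau\sigma\ge\frac a\sigma\ge\frac{a(1+y_{K-1})}{\sigma(1+by_K)}\ge\frac{q(r)}{g(r)},$$

so $(\lambda,1)\preceq\zeta_1\preceq\zeta(r)$. The orbits of the two outer points converge monotonically to fixed points of rate at most $r$. The only such point is $\zeta(s_-)$. Consequently, $\rho_i\to s_-$ and $p_i\to P(s_-)$. The same limits hold for $\alpha=\beta=\tau=1$. Theorem 1 and Lemma 4 now prove part 2.

Finally, let $t_i=q_i/g_i$ and $c=a/(\sigma b)<1$. Since $\phi\le\min\{1,t+1/y\}$,

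$$t_{i+1}\le c\Big(t_i+\frac K{g_i}\Big),\qquad g_{i+1}\ge\theta g_i\max\Big\{1,\frac1{t_i+1/g_i}\Big\}.$$

For large $G$, the region $\{g\ge G,\ t\le\theta/4\}$ is invariant, and $g$ at least doubles at each step in it. Fix $j$ with $c^j\le\theta/8$. The same inequalities show that $\zeta_{j+1}$ lies in this region when $\beta$ is large enough. Thus $p_i\to\infty$, and Theorem 2 gives the last statement. ∎

*Remark 2:* Table I uses $\sigma=1$, $a=1-\eta$, and $b=1+\eta$. Its second and fourth rows are (23) and (25). For the third, fix $K$ and let $\eta=c/\lambda^2$. Every zero of $F$ in $(\theta,\infty)$ lies below $(a\theta)^{-1/(K-1)}$, so it has the form $1+z/\lambda$ with $z$ bounded as $\lambda\to\infty$. Uniformly for bounded $z$,

$$\lambda^2F(1+z/\lambda)\to2cK-(1+z)(1-(K-1)z).$$

The product has maximum $K^2/(4(K-1))$, attained at a point $z>-1$. For large $\lambda$, zeros therefore exist if $c<K/(8(K-1))$ and do not exist if $c>K/(8(K-1))$.

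## VII. Implementation With Rollouts

The thresholds above cannot be improved by a finer analysis, but the algorithm can be changed. Let the trained critic $C_i$ satisfy

$$a\mathcal T_{\pi_i}^{K_i}\hat V_{i-1}\le C_i\le b\mathcal T_{\pi_i}^{K_i}\hat V_{i-1},\qquad\text{and put}\quad \hat V_i=\mathcal T_{\pi_i}^LC_i. \tag{30}$$

Thus $\hat V_i(x)$ is computed by simulating the known model for $L$ steps under $\pi_i$ and then reading the critic. The actor is still trained to satisfy (5). Such rollouts are used in the classification-based algorithm of [4] for discounted problems and in the finite-tail costs of [21]. Theorem 1 quantifies their effect in the present setting. Let

$$h_L(r)=\theta r\big[\sigma-1+(\sigma b-\sigma+1-a)r^L\big]-(r-\sigma\theta)(1-r).$$

***Theorem 6:*** Let Assumptions 1 and 2, (5), and (30) hold. Suppose that $h_L(\bar r)<0$ for some $\bar r\in[\rho_1,1)$, and let $r_L$ be the unique zero of $h_L$ in $(0,\bar r)$. Then all policies are globally exponentially stabilizing, and $\limsup_i\|V^{\pi_i}\|_*\le\Gamma(r_L)$.

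If $\sigma=\tau=1$, then for any $\beta$ and any $0<a\le1\le b$ with $a<b$, the hypothesis holds for all sufficiently large $L$, and

$$\Gamma(r_L)-1\sim\lambda(1+\lambda)(b-a)\,\theta^L\qquad(L\to\infty). \tag{31}$$

*Proof:* The zero is unique because $h_L$ is convex and $h_L(0)>0$. Put $a(r)=1-(1-a)r^L$ and $b(r)=1+(b-1)r^L$. We show inductively that (30) defines a run with depths $K_i+L$ and critic factors $a(\rho_i),b(\rho_i)$, where $\rho_i\le\bar r$ is generated by (11) with these data.

Suppose that this holds before iteration $i$ and that $\rho_i\le\bar r$. Then (16) holds at $i$, so Lemma 3 applies. For $1\le j\le\infty$, we have $W_j(x')\le y_jU$ and $W_{j+1}(x)=U+W_j(x')$. Hence

$$W_j(x')\le\frac{y_j}{1+y_j}W_{j+1}(x)\le\rho_iW_{j+1}(x).$$

Along a trajectory of $\pi_i$, it follows that $W_{K_i}(x_L)\le\rho_i^LW_{K_i+L}(x_0)$. Since

$$\hat V_i(x_0)-W_{K_i+L}(x_0)=C_i(x_L)-W_{K_i}(x_L),$$

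we obtain $a(\rho_i)W_{K_i+L}\le\hat V_i\le b(\rho_i)W_{K_i+L}$.

By (27), $\rho_{i+1}\le\psi_L(\rho_i)$, where $\psi_L(r)$ is $\psi(r)$ with $a,b$ replaced by $a(r),b(r)$. This map is increasing, and $\psi_L(r)-r$ has the sign of $h_L(r)$. Therefore $\rho_{i+1}\le\bar r$, which completes the induction, and $\limsup\rho_i\le r_L$. Theorem 1 gives the first claim.

If $\sigma=\tau=1$, then $q_1=g_1$ and $\rho_1<1$. Fix $\bar r\in(\rho_1,1)$. For large $L$, we have $h_L(\bar r)<0$ and

$$r_L-\theta=\frac{\theta(b-a)r_L^{L+1}}{1-r_L}=O(\bar r^L).$$

Hence $(r_L/\theta)^L\to1$. The identity $\Gamma(r_L)-1=(b-a)r_L^{L+1}/(1-r_L)^2$ now gives (31). ∎

## VIII. Numerical Study

The following values are obtained from the formulas above. Take $\lambda=9$, $\sigma=1$, $a=1-\eta$, $b=1+\eta$, and $\hat V_0=V^*$. The condition for (7) allows $\eta<1/9$. The thresholds of Theorem 3, Theorem 5 with $K=2$, and Theorem 4 are approximately $0.585\%$, $0.285\%$, and $0.146\%$, respectively.

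For $\eta=1\%$, the upper bound in (7) is about $1.11V^*$. For policy iteration, (27) becomes

$$\rho_{i+1}=\frac{0.9+0.009\rho_i}{1.891-\rho_i}.$$

The nine-dimensional system (18) attains the values in Table II, and its eighth policy is destabilizing.

**TABLE II. Worst case of approximate policy iteration for $\lambda=9$ and $\eta=1\%$**

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\rho_i$ | 0.9000 | 0.9163 | 0.9319 | 0.9471 | 0.9625 | 0.9786 | 0.9961 | 1.0157 |
| $V^{\pi_i}(e_i)/V^*(e_i)$ | 1 | 1.22 | 1.52 | 1.99 | 2.85 | 5.09 | 28.5 | $\infty$ |

For $K=2$, the same data give $F(r)=0.909r^2-1.7839r+0.9$, which has no real zero. One additional evaluation step thus removes every finite bound valid for the whole class.

With rollouts, take $\eta=20\%$, which is outside the range of (7), and $L=80$. Then $h_L(0.93)<0$ and $h_L(0.901)<0$. For any initialization with $\rho_1\le0.93$, Theorem 6 guarantees stability at every iteration and an asymptotic cost within $1.2\%$ of the optimum.

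## IX. Conclusion

Under Assumptions 1 and 2 and uniform relative errors, the recursion (11) gives the exact worst-case upper bounds on value functions and policy costs for every evaluation schedule. It contains the value iteration bound of [1], supplies stability guarantees for the policies, and yields the error thresholds for $K\ge2$ without a monotonicity hypothesis along the run. The extremal runs use adversarial errors and choices among minimizers, and their state dimension grows with the number of iterations. It remains open whether the thresholds are larger in a fixed dimension or for a prescribed critic architecture.
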